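# An Elementary Convergence Proof for Feature-Based Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Tsitsiklis and Van Roy on value iteration with feature-based look-up tables. It covers convergence with probability 1 under asynchronous, history-dependent stepsizes, both error bounds, and their tightness. The proof uses neither a stochastic approximation theorem nor a martingale convergence theorem. Their place is taken by the binomial expansions of the square and the cube of one bounded sequence. We also give a direct proof of the companion theorem on linear architectures.

**Keywords:** Compact representation, dynamic programming, features, state aggregation, stochastic approximation, value iteration.

## 1. Introduction

When a stochastic control problem has too many states for its cost-to-go function to be tabulated, one can group states with common features and store a single number for each group. Value iteration is then carried out by sampling a state from a group and moving the stored number toward the value computed at that state. Tsitsiklis and Van Roy (1996) proved that this procedure converges, and gave tight bounds on the error of its limit and on the performance of the resulting policy. They obtained a parallel result for a deterministic algorithm with a linear architecture.

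The hard part of their analysis is the convergence of the sampled algorithm. It is derived from a general theorem on asynchronous stochastic approximation (Tsitsiklis, 1994), which rests in turn on supermartingale convergence. Later treatments of such algorithms have shortened parts of this route. However, all of those known to us still pass through a martingale convergence theorem or a convergence theorem of Robbins–Monro type.

Our aim is to show that no such theorem is needed. Following Szepesvári and Littman (1999), we measure the sampling noise at the limit point, where it is bounded by a constant. Expanding the square of the averaged noise shows that a certain series is finite. Expanding the cube shows that this series, together with the sum of the squared stepsizes, bounds the total variation of the cube. It follows that the averaged noise vanishes. The limit superior $L$ of the error then satisfies $L\le\beta L$, where $\beta<1$ is the discount factor.

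Section 2 fixes notation. Section 3 states the theorem on look-up tables and compares our argument with earlier ones. Section 4 states the theorem on linear architectures. Appendices A and B contain the complete proofs.

## 2. Markov Decision Problems

Let $S=\{1,\ldots,n\}$ be the state space and let $\beta\in[0,1)$. At state $i$, a control $u$ from a finite set $U(i)$ has expected cost $E[c_{iu}]$ and leads to state $l$ with probability $p_{il}(u)$. For $V\in\Re^n$, let

$$T_i(V)=\min_{u\in U(i)}\Big(E[c_{iu}]+\beta\sum_{l\in S}p_{il}(u)V_l\Big).$$

For a stationary policy $\pi$, let $T_i^\pi(V)$ be the expression in parentheses at $u=\pi(i)$. We call $\pi$ *greedy* with respect to $V$ if $T^\pi(V)=T(V)$.

Throughout, $\|\cdot\|$ is the maximum norm. Neither averaging nor minimizing can enlarge a uniform difference, so

$$\|T(V)-T(V')\|\le\beta\|V-V'\|,\qquad \|T^\pi(V)-T^\pi(V')\|\le\beta\|V-V'\|.\tag{1}$$

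We use two textbook facts (Bertsekas, 1995). First, a contraction of a finite-dimensional normed space has a unique fixed point, to which its iterates converge. Second, the fixed points of $T$ and $T^\pi$ are, respectively, the optimal cost-to-go vector $V^*$ and the cost-to-go vector $V^\pi$ of $\pi$.

## 3. Value Iteration with Look-Up Tables

### 3.1. Algorithmic Model

Partition $S$ into nonempty sets $S_1,\ldots,S_m$, and fix a probability distribution $p^j$ on each $S_j$. A parameter vector $W\in\Re^m$ represents the vector $\tilde V(W)\in\Re^n$ with $\tilde V_i(W)=W_j$ for $i\in S_j$. From an arbitrary $W(0)$, the algorithm computes

$$W_j(t+1)=(1-\alpha_j(t))W_j(t)+\alpha_j(t)\,T_{X_j(t)}\big(\tilde V(W(t))\big),\qquad j=1,\ldots,m.\tag{2}$$

The stepsizes $\alpha_j(t)\in[0,1]$ may depend on the past, and a zero stepsize means that the component is not updated. Formally, there are increasing $\sigma$-fields $\mathcal F(t)$ such that $W(0)$, the stepsizes up to time $t$, and the samples drawn before time $t$ are $\mathcal F(t)$-measurable. The sample $X_j(t)$ has distribution $p^j$ and is independent of $\mathcal F(t)$.

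### 3.2. Convergence Theorem

The hypotheses and conclusions are those of Theorem 1 of Tsitsiklis and Van Roy (1996).

**Assumption 1.** *There is a constant $C$ such that, with probability 1, for every $j$,*

$$\sum_{t=0}^\infty\alpha_j(t)=\infty,\qquad \sum_{t=0}^\infty\alpha_j^2(t)\le C.$$

**THEOREM 1.** *Suppose that Assumption 1 holds, and let $e_j=\max_{i,l\in S_j}|V_i^*-V_l^*|$.*

*(a) The system*

$$W_j^*=\sum_{i\in S_j}p^j(i)\,T_i(\tilde V(W^*)),\qquad j=1,\ldots,m,\tag{3}$$

*has a unique solution $W^*$, and $W(t)\to W^*$ with probability 1.*

*(b) The limit satisfies*

$$\|\tilde V(W^*)-V^*\|\le\frac{\|e\|}{1-\beta}.$$

*(c) Every policy $\pi$ that is greedy with respect to $\tilde V(W^*)$ satisfies*

$$\|V^\pi-V^*\|\le\frac{2\beta\|e\|}{(1-\beta)^2}.$$

*(d) For every $\beta$, there are an example with $e\ne0$ and a greedy policy for which both bounds are attained.*

The proof is in Appendix A. It exploits the fact that each sampled map $W\mapsto T_i(\tilde V(W))$ is $\beta$-Lipschitz. The original proof discards this information and retains the property only for the expected update.

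### 3.3. Related Work

The original proof of part (a) combines a theorem on multi-representation contractions with the theorem of Tsitsiklis (1994); see also Jaakkola, Jordan and Singh (1994). The proof of Tsitsiklis's theorem involves a supermartingale lemma for averaged noise, a rescaling argument for boundedness, and an induction over shrinking boxes.

The closest predecessor of our argument is that of Szepesvári and Littman (1999). The idea of comparing the algorithm with a copy whose targets are evaluated at the fixed point is theirs. They carry out the comparison through general lemmas on perturbed processes, and treat the copy with an averaging lemma of Robbins–Monro type. Wainwright (2019) uses the same decomposition for finite-time bounds with a stepsize common to all components. Subtracting averaged noise is also central to the work of Bravo and Cominetti (2022) and Chandak (2026).

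Recent convergence proofs for algorithms of this kind retain a probabilistic limit theorem. The elementary proof for Q-learning by Regehr and Ayoub (2021) constructs an auxiliary decision process and quotes the Robbins–Monro theorem. Karandikar and Vidyasagar (2021) and Zhang (2025) use the Robbins–Siegmund theorem. Belomestny et al. (2026) use martingale convergence, followed by an estimate of weighted tail sums.

Step 1 of Appendix A replaces these theorems, and the work of applying them, by two displayed formulas. Its ingredients have precedents. It is known that $z_t\to0$ whenever $\sum a_t=\infty$, $\sum a_tz_t^2<\infty$ and $|z_{t+1}-z_t|=O(a_t)$. Statements of this type are usually proved by examining crossings between two levels (Alber, Iusem and Solodov, 1998; Bertsekas and Tsitsiklis, 2000). Mairal (2013) and Orabona (2020) combine them with bounds in expectation to analyze stochastic optimization methods. The cube, which avoids the crossing argument, is the discrete form of a device used for Barbălat-type lemmas in adaptive control (Tao, 1997). Our contribution is to combine these ideas into a proof of part (a) that needs no martingale convergence, rescaling, or induction over boxes.

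For part (b), we apply the usual contraction estimate directly to Equation (3). This avoids both the multi-representation theorem and the upper and lower comparison vectors of Bertsekas and Tsitsiklis (1996) and Li and Bertsekas (2025). Parts (c) and (d) were already short. The former is the standard estimate for greedy policies (see Singh and Yee, 1994), and the example in the latter is that of Tsitsiklis and Van Roy.

## 4. Value Iteration with Linear Architectures

### 4.1. Algorithmic Model

Now let $\beta>0$, give each state a feature vector $F(i)\in\Re^K$, and put $\tilde V_i(W)=W^TF(i)$ for $W\in\Re^K$. Fix states $i_1,\ldots,i_K$.

**Assumption 2.** *The vectors $F(i_1),\ldots,F(i_K)$ form a basis of $\Re^K$. For some $\beta'\in[\beta,1)$, every feature vector can be written as*

$$F(i)=\frac{\beta'}{\beta}\sum_{k=1}^K\theta_k(i)F(i_k),\qquad\text{with}\quad\sum_{k=1}^K|\theta_k(i)|\le1.$$

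The algorithm is $W(t+1)=T'(W(t))$, where $T'(W)$ is the unique vector such that

$$\tilde V_{i_k}(T'(W))=T_{i_k}(\tilde V(W)),\qquad k=1,\ldots,K.\tag{4}$$

### 4.2. Convergence Theorem

The following is Theorem 2 of Tsitsiklis and Van Roy (1996). Gordon (1995) has related results.

**THEOREM 2.** *Suppose that Assumption 2 holds, and let $\epsilon=\inf_W\|\tilde V(W)-V^*\|$.*

*(a) The sequence $W(t)$ converges to a vector $W^*$.*

*(b) The map $T'$ is a contraction with coefficient $\beta'$ in the norm $W\mapsto\|\tilde V(W)\|$.*

*(c) The limit satisfies*

$$\|\tilde V(W^*)-V^*\|\le\frac{\beta+\beta'}{\beta(1-\beta')}\,\epsilon.$$

*(d) Every policy $\pi$ that is greedy with respect to $\tilde V(W^*)$ satisfies*

$$\|V^\pi-V^*\|\le\frac{2(\beta+\beta')}{(1-\beta)(1-\beta')}\,\epsilon.$$

*(e) There are an example with $\epsilon>0$ and a greedy policy for which both bounds are attained.*

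The proof, in Appendix B, applies one inequality twice. It is the familiar Lebesgue-constant argument of interpolation theory.

## 5. Conclusion

Both convergence theorems for feature-based value iteration can be proved by direct calculation, with their original hypotheses and constants. The only probabilistic limit principle required is that a nonnegative series with finite expected sum converges with probability 1.

The argument relies on two properties of the algorithm: every sampled map is $\beta$-Lipschitz, and the noise at the fixed point is bounded. It does not replace the general theory of asynchronous stochastic approximation in settings that lack these properties.

## Appendix A. Proof of Theorem 1

**(a)** Write $H_i(W)=T_i(\tilde V(W))$. Since $\|\tilde V(W)-\tilde V(W')\|=\|W-W'\|$, Equation (1) gives

$$|H_i(W)-H_i(W')|\le\beta\|W-W'\|,\qquad i\in S.\tag{A.1}$$

Averages of the $H_i$ inherit this inequality. The right-hand side of (3) is therefore a contraction, and (3) has a unique solution $W^*$.

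Define the noise at $W^*$, and its running average, by

$$\xi_j(t)=H_{X_j(t)}(W^*)-W_j^*,$$

$$Z_j(t+1)=(1-\alpha_j(t))Z_j(t)+\alpha_j(t)\xi_j(t),\qquad Z_j(0)=0.\tag{A.2}$$

The variable $\xi_j(t)$ is independent of $\mathcal F(t)$ and has mean zero by (3). Its absolute value is at most the constant $B=\max_{i,j}|H_i(W^*)-W_j^*|$. By induction, $Z_j(t)$ is $\mathcal F(t)$-measurable and $|Z_j(t)|\le B$.

*Step 1: $Z(t)\to0$ with probability 1.* Fix $j$, and abbreviate $z_t=Z_j(t)$ and $a_t=\alpha_j(t)$. The increment $d_t=z_{t+1}-z_t=a_t(\xi_j(t)-z_t)$ satisfies $|d_t|\le2Ba_t$.

Since $a_tz_t$ is bounded and $\mathcal F(t)$-measurable, we have $E[a_tz_t\xi_j(t)]=0$. Expanding the square of $z_t+d_t$ thus gives

$$E[z_{t+1}^2]=E[z_t^2]-2E[a_tz_t^2]+E[d_t^2].$$

Summing over $t$ and using $z_0=0$, we obtain $2\sum_tE[a_tz_t^2]\le\sum_tE[d_t^2]\le4B^2C$. Hence $\sum_ta_tz_t^2<\infty$ with probability 1.

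Expanding the cube gives

$$|z_{t+1}^3-z_t^3|=\big|3z_t^2d_t+(2z_t+z_{t+1})d_t^2\big|\le6B\,a_tz_t^2+12B^3a_t^2.$$

With probability 1, the right-hand side is summable, so $z_t^3$ converges, and therefore so does $z_t$. The limit must be zero, because $\sum_ta_tz_t^2<\infty$ while $\sum_ta_t=\infty$.

*Step 2: $W(t)\to W^*$.* Fix a sample path on which $Z(t)\to0$ and $\sum_t\alpha_j(t)=\infty$ for all $j$. Let $D(t)=W(t)-W^*-Z(t)$. By (2) and (A.2),

$$D_j(t+1)=(1-\alpha_j(t))D_j(t)+\alpha_j(t)\big(H_{X_j(t)}(W(t))-H_{X_j(t)}(W^*)\big),$$

and so, by (A.1),

$$|D_j(t+1)|\le(1-\alpha_j(t))|D_j(t)|+\alpha_j(t)\,\beta\big(\|D(t)\|+\|Z(t)\|\big).\tag{A.3}$$

The number $R=\max\{\|D(0)\|,\,B/(1-\beta)\}$ satisfies $\beta(R+B)\le R$, so (A.3) gives $\|D(t)\|\le R$ by induction. In particular, $L=\limsup_t\|D(t)\|$ is finite.

Take any $r>\beta L$. From some time $\tau$ on, $\beta(\|D(t)\|+\|Z(t)\|)\le r$, and (A.3) yields

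$$|D_j(t+1)|-r\le(1-\alpha_j(t))\big(|D_j(t)|-r\big).$$

Iterating, and using $1-a\le\exp(-a)$, we find that for $t\ge\tau$,

$$|D_j(t)|\le r+R\exp\Big(-\sum_{s=\tau}^{t-1}\alpha_j(s)\Big).$$

The last term tends to zero for each of the finitely many $j$, so $L\le r$. As $r>\beta L$ was arbitrary, $L\le\beta L$, and hence $L=0$. Thus $W(t)-W^*=D(t)+Z(t)\to0$.

**(b)** Let $\Delta=\|\tilde V(W^*)-V^*\|$. For $i\in S_j$, Equations (3) and (1), together with $V^*=T(V^*)$, give

$$|W_j^*-V_i^*|\le\sum_{l\in S_j}p^j(l)\Big(|T_l(\tilde V(W^*))-T_l(V^*)|+|V_l^*-V_i^*|\Big)\le\beta\Delta+e_j.$$

Maximizing over $j$ and $i\in S_j$ gives $\Delta\le\beta\Delta+\|e\|$, as required.

**(c)** If $\pi$ is greedy with respect to a vector $V$, then

$$V^\pi-V^*=\big(T^\pi(V^\pi)-T^\pi(V)\big)+\big(T(V)-T(V^*)\big).$$

By (1) and the triangle inequality, $\|V^\pi-V^*\|\le\beta\|V^\pi-V^*\|+2\beta\|V-V^*\|$. That is,

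$$\|V^\pi-V^*\|\le\frac{2\beta}{1-\beta}\|V-V^*\|.\tag{A.4}$$

Take $V=\tilde V(W^*)$ and apply part (b).

**(d)** Let $h=1/(1-\beta)$, and consider four states with the following deterministic transitions. Only state 3 offers a choice.

| State | Next state | Cost |
|---|---|---|
| 1 | 1 | $0$ |
| 2 | 1 | $1$ |
| 3 (*move*) | 1 | $0$ |
| 3 (*stay*) | 3 | $2\beta h$ |
| 4 | 3 | $-1$ |

Here $V^*=(0,1,0,-1)$. Take $S_1=\{1,2\}$ and $S_2=\{3,4\}$, so that $\|e\|=1$, and always sample states 2 and 4. System (3) becomes

$$W_1^*=1+\beta W_1^*,\qquad W_2^*=-1+\beta W_2^*.\tag{A.5}$$

Thus $W^*=(h,-h)$. The error at state 1 is $h$, which attains the bound in (b).

At state 3, the values of *move* and *stay* with respect to $\tilde V(W^*)$ are $\beta h$ and $2\beta h-\beta h$. These are equal, so the policy $\pi$ that stays is greedy. It has $V_3^\pi-V_3^*=2\beta h^2$, which attains the bound in (c). □

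## Appendix B. Proof of Theorem 2

Let $\kappa=\beta'/\beta$. By Assumption 2, the linear map $\tilde V$ is injective, so $W\mapsto\|\tilde V(W)\|$ is a norm. The same assumption gives

$$\|\tilde V(W)-\tilde V(W')\|\le\kappa\max_k|\tilde V_{i_k}(W)-\tilde V_{i_k}(W')|.\tag{B.1}$$

**(a), (b)** By (B.1), (4) and (1),

$$\|\tilde V(T'(W))-\tilde V(T'(W'))\|\le\kappa\|T(\tilde V(W))-T(\tilde V(W'))\|\le\beta'\|\tilde V(W)-\tilde V(W')\|.$$

Hence $T'$ is a contraction, and $W(t)$ converges to its fixed point $W^*$.

**(c)** Let $\Delta=\|\tilde V(W^*)-V^*\|$ and, for an arbitrary $W$, let $\delta=\|\tilde V(W)-V^*\|$. At each state $i_k$, the vector $\tilde V(W^*)$ agrees with $T(\tilde V(W^*))$, which is within $\beta\Delta$ of $V^*$. Therefore (B.1) gives

$$\Delta\le\delta+\|\tilde V(W^*)-\tilde V(W)\|\le\delta+\kappa(\beta\Delta+\delta).$$

Thus $(1-\beta')\Delta\le(1+\kappa)\delta$. Taking the infimum over $W$ proves the bound.

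**(d)** Combine part (c) with (A.4).

**(e)** In the example of Appendix A, take the indicators of $S_1$ and $S_2$ as features, with $i_1=2$ and $i_2=4$. Assumption 2 holds with $\beta'=\beta$, and $\epsilon=1/2$. The equation $W^*=T'(W^*)$ is again (A.5). The bounds in (c) and (d) equal $h$ and $2\beta h^2$, which are the errors computed there. □
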